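\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hof}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\transp}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\title{Hoffman constants of Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove a {\em counting duality} for the Hoffman constants of the feasibility problems
\[
Ax=b,\; x\ge 0 \qquad\text{and}\qquad A\transp y\le c,
\]
where $A\in\R^{m\times n}$ has independent standard Gaussian entries and $m/n\to\delta\in(0,1)$. With high probability and up to a factor $e^{o(n)}$, the Hoffman constant of each problem is one plus the number of extreme rays of the homogeneous version of the other. This yields a {\em phase transition}. For $\delta<1/2$ and Euclidean norms, the first constant has order $n^{-1/2}$ and the second is exponentially large, with explicit bounds on its rate. For $\delta>1/2$ the roles are exchanged, and at $\delta=1/2$ both constants are subexponential. When $\min\{\delta,1-\delta\}$ is below a small absolute constant, we determine the exponential rate exactly. It is strictly smaller than the rate of the expected number of extreme rays.
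\end{abstract}

\section{Introduction}

Hoffman's lemma~\cite{Hoff52} bounds the distance to a nonempty polyhedron by a multiple of the constraint violation. The best multiple that works for every right-hand side is the {\em Hoffman constant}. It enters the linear convergence rates of projection methods, feasible descent methods, and primal-dual methods for linear programming~\cite{AHLL23,LL10,WL14}. Its exact characterizations~\cite{KT95,PVZ21} are maxima over exponentially many submatrices, and they do not readily show how large it usually is.

Pe\~na, Vera, and Zuluaga~\cite{PVZ23} showed that Hoffman constants obey a duality inequality: in a primal-dual pair of conic polyhedral systems, a system that satisfies the Slater condition has the smaller constant. They also identified the Hoffman constant of box-constrained systems with the chi measure of weighted least squares. These results raise the following question.

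\begin{quote}
How large are the primal, dual, and box-constrained Hoffman constants of a typical matrix, and what feature of one problem determines the constant of the other?
\end{quote}

We address this question for Gaussian matrices with proportional dimensions. On the exponential scale, the Hoffman constant of each problem counts the extreme rays of the other (Theorem~\ref{thm.count}). Consequently the duality inequality is strict by an exponential factor at every aspect ratio except $1/2$, where its direction reverses (Theorem~\ref{thm.phase}). For aspect ratios close enough to $0$ or $1$ we find the exact rate (Theorem~\ref{thm.rate}). This also gives the rate of the typical number of vertices of the random polytope $\{x\ge0:Ax=0,\ \sum_ix_i=1\}$ for small aspect ratios. That number is exponentially smaller than its mean.

Earlier work concerns related quantities. Under a Slater condition the Hoffman constant is the reciprocal of a restricted singular value, and its order follows from Gordon's theorem~\cite{Gord88}; see~\cite{BC13} for the probabilistic analysis of such condition numbers. Todd, Tun\c{c}el, and Ye~\cite{TTY01} bounded the expected logarithm of the chi measures from above. The closest work is by Rademacher and Shu~\cite{RS22}. They showed that Gaussian matrices have exponentially ill-conditioned square submatrices, and that certain Gaussian polytopes are exponentially ill-conditioned for the Frank--Wolfe method. The {\em expected} face numbers of random cones are classical~\cite{CE67,DT10,Wend62}. We are not aware of an earlier counting identity or exact rate for the Hoffman constant of the problem without a Slater point.

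The proof of the exact rate borrows two methods from spin glass theory. The upper bound uses many nearly orthogonal replicas around a common center, as in Subag~\cite{Suba24} and Chen, Panchenko, and Subag~\cite{CPS23}. The lower bound uses a second moment conditioned on a message passing iteration, as in Bolthausen~\cite{Bolt19} and Ding and Sun~\cite{DS19}.

\subsection{Overview of main results}

Throughout, $A\in\R^{m\times n}$ has independent $N(0,1)$ entries and $m/n\to\delta\in(0,1)$ as $n\to\infty$. Consider the solution mappings
\[
P_A(b)=\{x\ge0:Ax=b\},\qquad P_A^*(c)=\{y:A\transp y\le c\}.
\]
Their Hoffman constants are the smallest numbers such that
\[
\dist(x,P_A(b))\le\Hof(P_A)\|Ax-b\|,\qquad
\dist(y,P_A^*(c))\le\Hof(P_A^*)\|(A\transp y-c)_+\|
\]
for all $x\ge0$, all $y$, and all $b,c$ with nonempty solution sets. Norms are Euclidean. Other $\ell_p$ norms change the constants by polynomial factors, so they give the same exponential rates.

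Let $N(A)$ and $N^*(A)$ be the numbers of extreme rays of the cones $P_A(0)$ and $P_A^*(0)$. We abbreviate ``with probability tending to one'' to w.h.p. We write $X\lesssim Y$ if $X\le e^{\eps n}Y$ w.h.p.\ for every $\eps>0$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. Let $h(p)=-p\log p-(1-p)\log(1-p)$.

The counting duality states that for every $\delta\in(0,1)$,
\[
\Hof(P_A^*)\approx1+N(A)\qquad\text{and}\qquad\Hof(P_A)\approx1+N^*(A).
\]
For $\delta<1/2$ we deduce that
\[
\binom{\lfloor n/2\rfloor}{m}\lesssim\Hof(P_A^*)\lesssim2^{-m}\binom nm,
\]
whereas $\Hof(P_A)$ has order $n^{-1/2}$ and the box-constrained constant is $\approx\binom nm$. For sufficiently small $\delta$ we show that $\Hof(P_A^*)\approx e^{n\Sigma(\delta)}$, where $\Sigma(\delta)$ is the value of the two-variable problem~\eqref{eq.Sigma}. It satisfies
\begin{equation}\label{eq.expansion}
\Sigma(\delta)=h(\delta)-\delta\log2-\frac{\delta^3}{\pi^2}+O(\delta^4).
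\end{equation}
The first two terms are the rate of $\E N(A)$. We do not determine the exact rate for all $\delta<1/2$.

\section{Counting duality}

We first record three known facts.

\medskip\noindent{\bf Fact 1.} If every $m\times m$ submatrix of $A$ is nonsingular, then
\begin{align}
1/\Hof(P_A^*)&=\min\{\|Ax\|:\|x\|=1,\ |\supp x|\le m,\ x\ge0\},\label{eq.H}\\
1/\chi(A)&=\min\{\|Ax\|:\|x\|=1,\ |\supp x|\le m\}.\label{eq.chi}
\end{align}
The chi measure $\chi(A)$ equals the Hoffman constant of $b\mapsto\{x:Ax=b,\ \ell\le x\le u\}$ for any $\ell<u$. See~\cite[Theorem 2.7]{KT95}, \cite[Corollary 2.2]{Fors96}, and~\cite[Section 3]{PVZ23}.

\medskip\noindent{\bf Fact 2} (Gordon~\cite{Gord88}). For deterministic nonempty closed subsets $T$ of the unit sphere of $\R^n$, w.h.p.
\[
\min_{x\in T}\|Ax\|\ge\sqrt m-w(T)-o(\sqrt n),\qquad w(T):=\E\max_{x\in T}\ip{z}{x},\quad z\sim N(0,I_n).
\]

\noindent{\bf Fact 3} (Wendel~\cite{Wend62}). The convex hull of $k$ independent standard Gaussian points in $\R^m$ contains the origin with probability $\Prob(\mathrm{Bin}(k-1,1/2)\ge m)$.

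\medskip
Almost surely the hypothesis of Fact 1 holds. Each extreme ray of $P_A(0)$ then has a support of size $m+1$, which determines it. We also use that $\|A\|\le3\sqrt n$ except with exponentially small probability, and that $\sigma_{\min}(A)$ has order $\sqrt n$ w.h.p. For $p\le1/2$, a Hamming ball of radius $pn$ contains at most $e^{h(p)n}$ subsets of $[n]$.

\begin{theorem}[Counting duality]\label{thm.count}
Suppose $A$ is Gaussian and $m/n\to\delta\in(0,1)$. Then
\[
\Hof(P_A^*)\approx1+N(A)\qquad\text{and}\qquad\Hof(P_A)\approx1+N^*(A).
\]
\end{theorem}

The proof relies on five lemmas. The first exchanges the two problems and treats the one that has a Slater point.

\begin{lemma}\label{lem.gale}
\begin{enumerate}
\item[(a)] One can couple $A$ with a standard Gaussian $B\in\R^{(n-m)\times n}$ so that $N^*(A)=N(B)$ and, w.h.p., $\Hof(P_A)/\Hof(P_B^*)$ lies between two positive constants depending only on $\delta$.
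\item[(b)] W.h.p., $\Hof(P_A^*)$ has order $n^{-1/2}$ if $\delta>1/2$, and $\Hof(P_A)$ has order $n^{-1/2}$ if $\delta<1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The kernel of $A$ and the row space of $B$ are uniformly distributed subspaces of the same dimension. Couple them to be one subspace $L$. Then $y\mapsto-A\transp y$ maps $P_A^*(0)$ bijectively onto $P_B(0)$.

Let $\Gamma\ge1$ be the best constant in
\[
\dist(d,(d+L)\cap\R^n_+)\le\Gamma\|d_-\|,
\]
over all $d$ for which the intersection is nonempty. Substituting $d=c-B\transp y$ gives
\[
\Gamma/\|B\|\le\Hof(P_B^*)\le\Gamma/\sigma_{\min}(B).
\]
Taking $x=d_+$ and $b=Ad$ gives $\Gamma\le1+\|A\|\Hof(P_A)\le2\|A\|\Hof(P_A)$. Conversely, given $x\ge0$ and a feasible $b$, let $d$ be the point nearest to $x$ with $Ad=b$. Then $\|d_-\|\le\|d-x\|\le\|Ax-b\|/\sigma_{\min}(A)$, so $\Hof(P_A)\le2\Gamma/\sigma_{\min}(A)$. All these singular values have order $\sqrt n$ w.h.p.

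(b) The nonnegative unit vectors have width at most $\E\|z_+\|\le\sqrt{n/2}$. By Fact 2, w.h.p.
\begin{equation}\label{eq.slater}
\min\{\|Ax\|:x\ge0,\ \|x\|=1\}\ge(\sqrt\delta-\sqrt{1/2}-o(1))\sqrt n.
\end{equation}
The first claim follows from~\eqref{eq.H}, which also gives $\Hof(P_A^*)\ge1/\|A\|$. The second follows from (a).
\end{proof}

\begin{lemma}\label{lem.spread}
For each $\theta\in(0,\delta)$ there is $\tau\in(0,1/16)$ such that w.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] $\|Ax\|\ge16\tau\sqrt n\,\|x\|$ whenever $|\supp x|\le m-\theta n$.
\item[(b)] Every unit vector $x$ with $\|Ax\|\le\tau\sqrt n$ has more than $m-\theta n$ entries with $|x_i|\ge\tau/\sqrt n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The unit vectors in (a) have an $s$-net of size at most $2^n(3/s)^{m-\theta n}$. A fixed unit vector satisfies $\|Ax\|\le4s\sqrt n$ with probability at most $(Cs)^m$, where $C$ depends only on $\delta$. For small $s$ the union bound tends to zero. Since $\|A\|\le3\sqrt n$, this gives (a) with $16\tau=s$.

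If (b) failed, deleting the entries below $\tau/\sqrt n$ would give a vector of norm at least $1-\tau$, with support of size at most $m-\theta n$, whose image has norm at most $4\tau\sqrt n$. This contradicts (a).
\end{proof}

We call the entries in (b) {\em large}. Say that $I\subseteq[n]$ is {\em $(\theta,\eta)$-dependent} if $|I|\le m+\theta n$ and some unit vector $x\ge0$ supported in $I$ satisfies $\|Ax\|\le\eta\sqrt n$. Let $N_{\theta,\eta}(A)$ be the number of such sets. For large $n$ we have $N(A)\le N_{\theta,\eta}(A)$.

The next lemma is a converse. Its proof uses the small Hoffman constant of one problem to control the other.

\begin{lemma}\label{lem.repair}
For every $\eps>0$ there are $\theta,\eta>0$ such that w.h.p.
\[
N_{\theta,\eta}(A)\le e^{\eps n}N(A)\ \text{ if }\delta<1/2,
\qquad N_{\theta,\eta}(A)\le e^{\eps n}\ \text{ if }\delta\ge1/2.
\]
\end{lemma}
\begin{proof}
Choose $\theta<\delta/20$ with $h(10\theta)\le\eps$, take $\tau$ from Lemma~\ref{lem.spread}, and let $\eta\le\tau$ be small. For $\delta>1/2$ there are no dependent sets, by~\eqref{eq.slater}.

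Suppose $\delta<1/2$. Here $C$ denotes constants that depend only on $\delta$ and $\theta$. Let $I$ be dependent with witness $x$, and let $J\subseteq I$ index $\lfloor m-\theta n\rfloor$ large entries of $x$. By Lemma~\ref{lem.gale}(b) there is $x'\in P_A(0)$ with $\|x'-x\|\le C\eta$. Let $w$ be an optimal vertex of
\[
\min\Big\{\sum_{i\notin I}w_i:\ Aw=0,\ w\ge0,\ w_{I\setminus J}=x'_{I\setminus J},\ w_i\le x'_i+\sqrt{\eta/n}\ \ (i\notin I)\Big\}.
\]
The feasible set contains $x'$, and it is bounded because $A_J$ is injective. We have $\|(w-x')_{I^c}\|\le C\sqrt\eta$. Lemma~\ref{lem.spread}(a), applied to $(w-x')_J$, then gives $\|w-x\|\le C\sqrt\eta$. For small $\eta$ it follows that $w\ne0$ and that $w$ vanishes on at most $\theta n$ indices of $J$.

At a vertex, at most $m$ coordinates in $J\cup I^c$ lie strictly between their bounds. Hence at most $2\theta n+1$ coordinates in $I^c$ do so. The optimal value is at most $C\eta\sqrt n$, so at most $C\sqrt\eta\,n\le\theta n$ coordinates in $I^c$ attain their upper bounds. Thus $|\supp w\setminus I|\le4\theta n$.

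The set $\supp w$ contains the support $I'$ of an extreme ray. Since $|I'|=m+1$, we get $|I\triangle I'|\le9\theta n$. The bound follows by counting Hamming balls.

Now suppose $\delta=1/2$. Let $T$ be the set of nonnegative unit vectors with at least $(1/2+\theta)n$ entries of size at least $\tau/(2\sqrt n)$. Choose $a>0$ so that w.h.p.\ at most $(1/2+\theta/2)n$ entries of $z\sim N(0,I_n)$ exceed $-a$. On that event, $\ip zw\le\|z_+\|-a\theta\tau\sqrt n/4$ for all $w\in T$. By Fact 2, for small $\eta$ we have $\|Aw\|>2\eta\sqrt n$ on $T$ w.h.p.

Let $I,I'$ be dependent sets with witnesses $x,x'$, whose large entries are indexed by $J,J'$. Then $(x+x')/\|x+x'\|\notin T$, so $|J\cup J'|<(1/2+\theta)n$. Hence $|J\cap J'|\ge m-4\theta n$ and $|I\triangle I'|\le10\theta n$. All dependent sets therefore lie in one Hamming ball of this radius.
\end{proof}

\begin{lemma}\label{lem.thin}
For every $\eps>0$ there is $\gamma\in(0,1)$ such that w.h.p.\ the following holds. Every nonempty set $\X$ of unit vectors in $\ker A$ with distinct supports of size $m+1$ has a subset $\Y$ such that
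\begin{enumerate}
\item[(a)] $|\Y|\ge e^{-\eps n}|\X|$, and $|\ip x{x'}|\le1-\gamma$ for distinct $x,x'\in\Y$;
\item[(b)] the covariance matrix of the uniform distribution on $\Y$ has norm at most $n^{-1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a small $\theta$ with $h(6\theta)\le\eps/2$. A greedy choice gives at least $e^{-\eps n/2}|\X|$ vectors whose supports have pairwise Hamming distance above $6\theta n$. By Lemma~\ref{lem.spread}(b), each has at least $\theta n$ large entries outside the support of any other. Hence $|\ip x{x'}|\le(1-\theta\tau^2)^{1/2}=:1-\gamma$.

Let $\zeta=n^{-1/4}$ and let $\bar x$ be the mean of the current set. Suppose $Y=\ip e{x-\bar x}$ has variance above $\zeta$ for some unit vector $e$. Since $|Y|\le2$ and $\E Y=0$, we have $\E|Y|\ge\zeta/2$, and each of the parts $\{Y>0\}$ and $\{Y\le0\}$ has proportion at least $\zeta/8$. The weighted average of the squared norms of their means is at least $\|\bar x\|^2+(\E|Y|)^2$. Pass to the part whose mean has the larger norm. This can happen at most $4/\zeta^2$ times, so the total loss is a factor $e^{o(n)}$.
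\end{proof}

Let $\bar x$ be the mean of such a set $\Y$, and let $q=\|\bar x\|^2$. For independent uniform $x,x'\in\Y$, properties (a) and (b) give
\begin{equation}\label{eq.overlap}
q=\E\ip x{x'}\le1-\gamma+1/|\Y|,\qquad\E(\ip x{x'}-q)^2\le3n^{-1/4}.
\end{equation}

\begin{lemma}\label{lem.ball}
Let $\bar A$ be $A$ without its last row. Let $\X$ be a set of unit vectors in $\ker\bar A$ with distinct supports of size $m$, chosen as a function of $\bar A$ and nonempty w.h.p. Then $\min_{x\in\X}\|Ax\|\lesssim1/|\X|$.
\end{lemma}
\begin{proof}
Condition on $\bar A$ and let $a$ be the last row, so that $\|Ax\|=|\ip ax|$ on $\X$. Fix $\eps>0$. The bound $\min\|Ax\|\le e^{\eps n}/|\X|$ clearly holds w.h.p.\ if $|\X|\le e^{\eps n/2}$. Otherwise apply Lemma~\ref{lem.thin} to $\bar A$ with $\eps/4$, and put $s=n/|\Y|=o(1)$.

Write $\bar x=\sqrt q\,e$ with $\|e\|=1$. By Lemma~\ref{lem.thin}(b) and~\eqref{eq.overlap}, the set $\Y'=\{x\in\Y:\ip ex^2\le1-\gamma/2\}$ contains a fraction $1-o(1)$ of $\Y$. Let $X$ count the $x\in\Y'$ with $|\ip ax|\le s$, and let $\hat X=\E[X\mid\ip ae]$.

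Let $\Pi(r)$ be the probability that two standard normal variables with correlation $r$ both lie in $[-s,s]$. Uniformly for $|r|\le1-\gamma/2$,
\[
\Pi(r)=(1+o(1))\frac{2s^2}{\pi\sqrt{1-r^2}}.
\]
For all but a fraction $o(1)$ of the pairs, both $\ip x{x'}$ and $\ip ex\ip e{x'}$ equal $q+o(1)$. Therefore
\[
\E(X-\hat X)^2=\sum_{x,x'\in\Y'}\big[\Pi(\ip x{x'})-\Pi(\ip ex\ip e{x'})\big]\le s|\Y|+o(s^2|\Y|^2)=o(n^2).
\]
On the event $|\ip ae|\le K$ we have $\hat X\ge c\,n$, where $c>0$ depends only on $K$ and $\gamma$. Chebyshev's inequality, followed by $K\to\infty$, shows that $X>0$ w.h.p. Finally, $s\le e^{\eps n}/|\X|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.count}]
By Lemma~\ref{lem.gale}(a) it suffices to prove the first relation.

Let $W$ be an $m\times m$ matrix with independent normal entries, arbitrary means, and common variance at least $n^{-2}$. If $\sigma_{\min}(W)\le s$, some column is within $\sqrt m\,s$ of the span of the others. Hence
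\begin{equation}\label{eq.smin}
\Prob(\sigma_{\min}(W)\le s)\le n^3s.
\end{equation}
Fix $\theta,\eta>0$. Write $A=A'+A''$ with independent Gaussian summands whose entries have variances $1-n^{-2}$ and $n^{-2}$. Let $\mathcal I$ be the family of sets of size $m$ that are $(\theta,\eta/2)$-dependent for $A'$.

W.h.p.\ $\|A''\|=o(1)$. Then $|\mathcal I|\le N_{\theta,\eta}(A)$, and $\|Ax\|\ge1$ for every unit $x\ge0$ supported in an $m$-set outside $\mathcal I$. Conditioning on $A'$ and using~\eqref{eq.smin}, w.h.p.\ every $I\in\mathcal I$ satisfies $\sigma_{\min}(A_I)\ge n^{-4}(1+|\mathcal I|)^{-1}$. Thus~\eqref{eq.H} gives
\begin{equation}\label{eq.upper}
\Hof(P_A^*)\le n^4(1+N_{\theta,\eta}(A))\quad\text{w.h.p.}
\end{equation}
By Lemma~\ref{lem.repair}, $\Hof(P_A^*)\lesssim1+N(A)$.

If $\delta\ge1/2$, the reverse bound follows from $N(A)\lesssim1$ and $\Hof(P_A^*)\ge1/\|A\|$. Suppose $\delta<1/2$. The support of each extreme ray of $P_A(0)$ is $(\theta,\eta)$-dependent for $\bar A$. Hence $N(A)\lesssim N(\bar A)$ by Lemma~\ref{lem.repair}. Also $N(\bar A)\ge1$ w.h.p.\ by Fact 3. Apply Lemma~\ref{lem.ball} to the unit generators of the extreme rays of $P_{\bar A}(0)$. By~\eqref{eq.H}, we obtain $N(\bar A)\lesssim\Hof(P_A^*)$.
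\end{proof}

\section{Phase transition}

Theorem~\ref{thm.count} turns estimates on extreme rays into estimates on Hoffman constants.

\begin{theorem}\label{thm.phase}
Suppose $A$ is Gaussian and $m/n\to\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\delta<1/2$, then $\Hof(P_A)$ has order $n^{-1/2}$ w.h.p., and
\[
e^{nh(2\delta)/2}\lesssim\Hof(P_A^*)\lesssim e^{n(h(\delta)-\delta\log2)}.
\]
\item[(b)] If $\delta>1/2$, then (a) holds with $P_A$ and $P_A^*$ exchanged and $1-\delta$ in place of $\delta$.
\item[(c)] If $\delta=1/2$, then $\Hof(P_A)\approx\Hof(P_A^*)\approx1$.
\item[(d)] For every $\delta$, the box-constrained Hoffman constant satisfies $\chi(A)\approx e^{nh(\delta)}$.
\end{enumerate}
\end{theorem}

Part (d) concerns only the least singular value among the square submatrices. That quantity is studied in~\cite{RS22} and in the literature on phase retrieval. We include it for comparison and claim no novelty for it.

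\begin{proof}
(a) The claim about $\Hof(P_A)$ is Lemma~\ref{lem.gale}(b). By Theorem~\ref{thm.count} it remains to bound $N(A)$. Fact 3 gives $\E N(A)=2^{-m}\binom n{m+1}$, and Markov's inequality gives the upper bound.

For the lower bound we use a sampling identity in the manner of Clarkson~\cite{Clar93}. The polytope $Q=\{x\in P_A(0):\sum_ix_i=1\}$ is almost surely nondegenerate. Thus the edges at a vertex correspond to the indices outside its support. Fix a linear objective with distinct values at the vertices, and let $N_j$ count the vertices with exactly $j$ improving edges.

Let $S$ contain each index independently with probability $p$, and let $Q_S$ be the face of points supported in $S$. A vertex is optimal on $Q_S$ exactly when $S$ contains its support and none of its improving indices. Therefore
\begin{equation}\label{eq.sample}
\sum_jN_j\,p^{m+1}(1-p)^j=\Prob(Q_S\ne\emptyset\mid A).
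\end{equation}
Fix $p\in(2\delta,1)$. By Fact 3 the right-hand side exceeds $1/2$ w.h.p. Hence some $j$ satisfies $N_jp^{m+1}(1-p)^j\ge1/(2n)$.

For $\hat p=(m+1)/(m+1+j)$, identity~\eqref{eq.sample} also gives $N_j\hat p^{m+1}(1-\hat p)^j\le1$. Dividing shows that the relative entropy of Bernoulli$(\hat p)$ with respect to Bernoulli$(p)$ is at most $\log(2n)/m$. Thus $\hat p\to p$ and $j=m(1-p)/p+o(n)$. It follows that $\log N_j\ge mh(p)/p-o(n)$. Now let $p\downarrow2\delta$.

Parts (b) and (c) follow from Theorem~\ref{thm.count} and Lemmas~\ref{lem.gale} and~\ref{lem.repair}.

(d) The upper bound follows from~\eqref{eq.chi}, \eqref{eq.smin}, and a union bound. For the lower bound, apply Lemma~\ref{lem.ball} with one unit vector of $\ker\bar A$ for each of the $\binom nm$ supports.
\end{proof}

\begin{example}
For $n=4m$, w.h.p.\ $\Hof(P_A)=O(n^{-1/2})$, while $e^{0.34n}\le\Hof(P_A^*)\le e^{0.39n}$ and $\chi(A)\ge e^{0.56n}$. For $n=2m$, both $\Hof(P_A)$ and $\Hof(P_A^*)$ are subexponential, although $\chi(A)\approx2^n$ and $\E N(A)\approx2^{n/2}$.
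\end{example}

\section{Exact exponential rate}

Let $g$ be the standard normal density and let $Z\sim N(0,1)$. Define
\[
R(u)=\int_0^\infty e^{ux}g(x)\,dx,\qquad\psi_\lambda(u)=\log(1+\lambda R(u)),
\]
and
\begin{equation}\label{eq.Sigma}
\Sigma(\delta)=\min_{0\le t\le\delta,\ \lambda>0}\Big\{\E\,\psi_\lambda(\sqrt t\,Z)-\delta\log\lambda-\frac{\delta t}2\Big\}.
\end{equation}

\begin{theorem}\label{thm.rate}
There is an absolute constant $\delta_0>0$ with the following property. Suppose $A$ is Gaussian and $m/n\to\delta$. Then
\begin{align*}
\Hof(P_A^*)&\approx N(A)\approx e^{n\Sigma(\delta)}&&\text{if }0<\delta\le\delta_0,\\
\Hof(P_A)&\approx N^*(A)\approx e^{n\Sigma(1-\delta)}&&\text{if }1-\delta_0\le\delta<1.
\end{align*}
Moreover, $\Sigma$ has the expansion~\eqref{eq.expansion} as $\delta\to0$.
\end{theorem}

By Theorem~\ref{thm.count} and Lemma~\ref{lem.gale}, it suffices to prove~\eqref{eq.expansion} and $N(A)\approx e^{n\Sigma(\delta)}$ for small $\delta$. In this section $\delta$ is sufficiently small, and $C$, $c$, and the constants in $O(\cdot)$ are positive and absolute. The symbol $o(\cdot)$ refers to $n\to\infty$ with all other parameters fixed.

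We use the following notation. Write $\psi=\psi_\lambda$, $f=\psi'$, and $z_0=\lambda g(0)$. Let $\mu_u$ be the probability measure with mass $e^{-\psi(u)}$ at $0$ and density $\lambda e^{ux-\psi(u)}g(x)$ on $x>0$. It has mean $f(u)$ and variance $f'(u)$. It gives mass $p(u)=\lambda R(u)/(1+\lambda R(u))$ to $x>0$. The identity $R'=uR+g(0)$ yields
\begin{equation}\label{eq.f}
f=pu+(1-p)z_0,\qquad f'=p+uf-f^2=p+f\,(1-p)(u-z_0).
\end{equation}
The function $f$ is an increasing bijection from $\R$ to $(0,\infty)$. For $\lambda\le1$,
\begin{equation}\label{eq.fbounds}
f(u)\le\max\{u,z_0\},\qquad f\le\lambda R',\qquad f'\le\min\{\lambda R'',\,3/\lambda\}.
\end{equation}
The bound $3/\lambda$ follows from~\eqref{eq.f} and $1-p(u)\le2e^{-u^2/2}/\lambda$ for $u\ge0$.

\begin{lemma}\label{lem.scalar}
The minimum in~\eqref{eq.Sigma} is attained at a pair with $\lambda=2\delta+O(\delta^2)$ and $t=2\delta/\pi+O(\delta^2)$. For this pair, $U=\sqrt t\,Z$ satisfies
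\begin{equation}\label{eq.stationary}
\E p(U)=\E f'(U)=\delta,\qquad\E f(U)^2=\E[Uf(U)]=\delta t.
\end{equation}
The expansion~\eqref{eq.expansion} holds.
\end{lemma}
\begin{proof}
Fix $t\in[0,\delta]$. The objective is strictly convex in $\log\lambda$, with derivative $\E p(U)-\delta$. We have $\lambda R-\lambda^2R^2\le p\le\lambda R$ and $\E R(U)=1/2+O(\delta)$. Hence the minimizing $\lambda$ is $2\delta+O(\delta^2)$. Since $f=\lambda R'/(1+\lambda R)$, it follows that $\E f(U)^2=2\delta^2/\pi+O(\delta^3)$.

Gaussian integration by parts gives $\E[Uf(U)]=t\,\E f'(U)$. By~\eqref{eq.f}, $(1-t)\E f'(U)=\delta-\E f(U)^2$. The derivative in $t$ of the minimum over $\lambda$ is therefore
\[
\frac{\E f'(U)-\delta}2=\frac{\delta t-\E f(U)^2}{2(1-t)}=\frac\delta2\Big(t-\frac{2\delta}\pi\Big)+O(\delta^3).
\]
It is negative at $0$ and positive at $\delta$, so it vanishes at a minimizer. This proves~\eqref{eq.stationary} and the estimate for $t$. The value at $t=0$ is $h(\delta)-\delta\log2$, and integrating the derivative gives~\eqref{eq.expansion}.
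\end{proof}

We fix this pair $(t,\lambda)$ and write $\Sigma=\Sigma(\delta)$.

\subsection{Upper bound}

We will bound the number of rays in a cluster by a separable function of the cluster's mean. The relevant scalar function and its target value are
\[
\varphi(z)=\frac{z^2}2+\inf_u\{\psi(u)-uz\}\quad(z\ge0),\qquad
\varphi_*=\E\psi(U)-\frac{\delta t}2=\Sigma+\delta\log\lambda.
\]
The function $\varphi$ is continuous, $\varphi(0)=0$, and $\varphi'(z)=z-f^{-1}(z)$. By~\eqref{eq.f}, it increases on $[0,z_0]$ and decreases afterwards. For random variables, $\|\cdot\|$ denotes the $L^2$ norm.

\begin{lemma}\label{lem.var}
Let $0\le\eps\le\sqrt\delta/4$. Suppose $M\ge0$ is square integrable and $\E[MZ]\ge(\sqrt\delta-\eps)\|M\|$. Then $\E\varphi(M)\le\varphi_*+\eps$.
\end{lemma}
\begin{proof}
We may assume $\E\varphi(M)\ge\varphi_*$. We first show that $\|M\|\le C\delta$.

Let $M_1=\min\{M,1\}$, so that $\varphi(M_1)\ge\varphi(M)$. We have $\varphi(z_0)\le\psi(0)+z_0^2/2$, and Jensen's inequality gives $\varphi_*\ge\psi(0)-\delta t/2$. Hence
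\[
\E[\varphi(z_0)-\varphi(M_1)]\le C\delta^2.
\]
Taking $u=2$ in the definition of $\varphi$ shows that $\varphi(z_0)-\varphi(z)\ge(z-C\delta)_+$ on $[0,1]$. Consequently $\Prob(M>1)\le C\delta^2$ and $\E M_1^2\le C\delta^2$.

The definition of $\varphi$ also gives $UM_1\le\psi(U)+M_1^2/2-\varphi(M_1)$. Thus $\E[UM_1]\le C\delta^2$, and so $\E[M_1Z]\le C\delta^{3/2}$. By H\"older's inequality,
\[
\E[(M-M_1)Z]\le\|M\|(\E Z^8)^{1/8}\,\Prob(M>1)^{3/8}\le C\delta^{3/4}\|M\|.
\]
The hypothesis on $\E[MZ]$ now yields $\|M\|\le C\delta$.

Put $M_*=f(U)$ and $\Delta=M-M_*$, and note that $\|M_*\|=\sqrt{\delta t}\ge\delta/2$. Define
\begin{align*}
K_u(w)&=\psi(u+w)-\psi(u)-wf(u),\\
D&=\psi(U)-UM+M^2/2-\varphi(M)=\sup_w\{w\Delta-K_U(w)\}\ge0,\\
S&=\tfrac12(\|M\|-\|M_*\|)^2.
\end{align*}
The hypothesis gives $\E\varphi(M)\le\varphi_*+S-\E D+\eps\sqrt t\,\|M\|$. It remains to prove $S\le\E D$.

Let $\alpha=(\|M\|-\|M_*\|)/(\|M\|+\|M_*\|)$. Then $-1\le\alpha\le1-2\kappa$ for an absolute $\kappa\in(0,1/4)$, and
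\[
S=\alpha\,\E[M_*\Delta+\Delta^2/2]\ge\alpha^2\delta^2/8.
\]
Set $\beta=(1+\kappa)\alpha\in[-2,1-\kappa]$. We claim that pointwise
\begin{equation}\label{eq.pointwise}
\beta M_*\Delta+\frac\beta2\Delta^2\le D+C\beta^2\big(\delta^3+\delta^{-2}U^2\mathbf 1_{|U|>1}\big).
\end{equation}

For the linear term, use $\beta M_*\Delta\le\frac\kappa2D+\frac\kappa2K_U(2\beta M_*/\kappa)$. By~\eqref{eq.fbounds}, the last term is at most $C\beta^2\delta^3$ if $|U|\le1$, and at most $C\beta^2U^2/\delta$ otherwise.

For the quadratic term we may assume $\beta>0$. Let $\beta'=\beta/(1-\kappa/2)\le1-\kappa/2$. The choice $w=\beta'\Delta$ in the formula for $D$ gives
\[
\frac{\beta'}2\Delta^2\le D+J,\qquad J:=\sup_w\Big\{K_U(w)-\frac{w^2}{2\beta'}\Big\}.
\]
Since $0\le\psi(u)\le\log2+u^2/2$, we have
\[
K_u(w)\le1+u^2/2+(1+2|u|)|w|+w^2/2.
\]
Thus $J\le C(1+U^2)$. If $|U|\le1$, the expression defining $J$ is negative for $|w|$ above an absolute constant. For the remaining $w$, \eqref{eq.fbounds} gives $K_U(w)\le C\delta w^2$. Hence $J=0$ in this case.

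If $|U|>1$, then $J=0$ when $\beta'\le\lambda/3$, again by~\eqref{eq.fbounds}. Otherwise $J\le CU^2\le C\beta^2U^2/\delta^2$. Multiplying the quadratic bound by $1-\kappa/2$ and adding the linear bound proves~\eqref{eq.pointwise}.

As $U$ has variance at most $\delta$, taking expectations in~\eqref{eq.pointwise} gives
\[
(1+\kappa)S\le\E D+C\alpha^2\delta^3\le\E D+C\delta S.
\]
For small $\delta$ this implies $S\le\E D$.
\end{proof}

Let $\X$ now be the set of unit generators of the extreme rays of $P_A(0)$.

\begin{lemma}\label{lem.replicas}
Fix an integer $k\ge1$ and $K,v_0>0$. Let $u\in\R^n$ with $\|u\|\le K\sqrt n$, let $v\in[v_0,1]$ and $T\in\R$, and put $r=\sqrt{m/v}$. Consider the tuples $(x^1,\dots,x^k)\in\X^k$ whose Gram determinant exceeds $v^k/2$ and which satisfy $r\ip u{x^j}>T$ for all $j$. Uniformly in $u,v,T$, their expected number is at most $2^me^{kF+o(n)}$, where
\[
F=F(u,v,T)=\sum_i\psi(u_i)-T+\frac m2\Big(\frac1v-1\Big)-m\log\lambda.
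\]
\end{lemma}
\begin{proof}
For each $I$ of size $m+1$, restrict the uniform probability measure on the unit sphere of $\R^I$ to the positive vectors. Let $\nu$ be the sum of these measures, and let $\mathcal E=\{x:r\ip ux>T\}$.

Fix $k$ supports, and consider the Gaussian field $X=(x^1,\dots,x^k)\mapsto AX$ on the product of the corresponding spheres. It is nondegenerate where $X$ has rank $k$, and almost surely its zeros are regular. By the Kac--Rice formula~\cite[Theorem 6.2]{AW09}, the intensity of its zeros is the density of $AX$ at $0$ times the conditional expectation of the absolute Jacobian.

That density is $(2\pi)^{-km/2}\det(X\transp X)^{-m/2}$. The Jacobian is a product of $k$ determinants of order $m$. Given $AX=0$, the matrix $A$ is distributed as a Gaussian matrix times an orthogonal projection. So each absolute determinant is distributed as $|\det W|$ times a factor at most one, where $W$ is an $m\times m$ standard Gaussian matrix.

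By H\"older's inequality the conditional expectation is at most $\E|\det W|^k$. This equals $e^{o(n)}(\E|\det W|)^k$, because $|\det W|$ is a product of independent chi variables with $1,\dots,m$ degrees of freedom. Also $(2\pi)^{-m/2}\E|\det W|\cdot\mathrm{vol}(S^m)=2$, since the kernel of an $m\times(m+1)$ Gaussian matrix meets the sphere twice. The expected number of tuples is therefore at most
\[
2^me^{o(n)}\big(v^{-m/2}\nu(\mathcal E)\big)^k.
\]

Now expand $\prod_i(1+\lambda R(u_i))$, keep the terms with $m+1$ factors, and use polar coordinates. If $\varrho$ is a chi variable with $m+1$ degrees of freedom, this gives
\[
e^{\sum_i\psi(u_i)}\ge\lambda^{m+1}\nu(\mathcal E)\,e^{T-\|u\|}\,\Prob(r\le\varrho\le r+1).
\]
The last probability is $v^{-m/2}\exp(-\frac m2(\frac1v-1)+o(n))$. Hence $v^{-m/2}\nu(\mathcal E)\le e^{F+o(n)}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm.rate}]
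Fix $\eps\in(0,\sqrt\delta/4)$. We first show that w.h.p.
\begin{equation}\label{eq.kernel}
\sum_i\varphi(z_i)\le n(\varphi_*+\eps)\qquad\text{for all }z\in P_A(0).
\end{equation}
For a unit vector $x$, let $\omega(x)$ be the largest value of $\E[MZ]$ over couplings in which $M$ is a uniformly chosen entry of $\sqrt n\,x$. For a standard Gaussian vector $z'$, we have $\ip x{z'}\le\sqrt n(\omega(x)+d_n)$. Here $d_n$ is the quadratic Wasserstein distance from the empirical law of $z'$ to $N(0,1)$, and $\E d_n\to0$. By Fact 2, w.h.p.\ $\ker A$ misses $\{x:\omega(x)\le\sqrt\delta-\eps\}$. (Compare~\cite{MZ22} for this use of Gordon's theorem.) Lemma~\ref{lem.var} now gives~\eqref{eq.kernel}.

Next we discretize the infimum in $\varphi$. There are $K_0,s>0$ such that for every $z\ge0$ some $u\in s\mathbb Z$ satisfies
\begin{equation}\label{eq.grid}
|u|\le K_0+z,\qquad\psi(u)-uz+z^2/2\le\varphi(z)+\eps.
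\end{equation}
Indeed, for $z$ near $0$ a fixed very negative $u$ works. For the other $z$, round $f^{-1}(z)$ to the grid, and use that $f'$ is bounded and $u-f(u)$ is bounded above.

Take $\gamma$ from Lemma~\ref{lem.thin}. Consider all triples $(u,v,T)$ with
\[
u\in s\mathbb Z^n,\quad\|u\|\le(K_0+2/\sqrt\gamma)\sqrt n,\quad v\in[\gamma/4,1]\cap\tfrac1n\mathbb Z,\quad T\in[-n^2,n^2]\cap\mathbb Z.
\]
There are at most $e^{K_1n}$ of them, for some $K_1$ independent of $n$. Fix $k\ge(K_1+2)/\eps$. By Markov's inequality, w.h.p.\ the number of tuples in Lemma~\ref{lem.replicas} is at most $e^{k(F+\eps n)}$ for all these triples at once.

Let $\Y\subseteq\X$ be given by Lemma~\ref{lem.thin}, with mean $\bar x$ and $q=\|\bar x\|^2$. We may assume $|\Y|\ge n$, since otherwise $N(A)\le ne^{\eps n}$. By~\eqref{eq.overlap} there is an admissible $v$ within $1/n$ of $1-q$. Put $z=r\bar x\in P_A(0)$, so that $\|z\|^2=m(1/v-1)+o(n)$. Choose each $u_i$ by applying~\eqref{eq.grid} to $z_i$, and let $T=\lfloor\ip uz-\eps n\rfloor$.

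By~\eqref{eq.overlap}, a fraction $1-o(1)$ of the tuples in $\Y^k$ have Gram matrix $(1-q)I_k+q\mathbf 1\mathbf 1\transp+o(1)$. Its determinant exceeds $v^k/2$. By Lemma~\ref{lem.thin}(b), a fraction $1-o(1)$ of the $x\in\Y$ satisfy $r\ip ux>T$. Hence $|\Y|^k/2\le e^{k(F+\eps n)}$. Finally, \eqref{eq.grid} and~\eqref{eq.kernel} give
\[
F\le\sum_i\varphi(z_i)-m\log\lambda+2\eps n+o(n)\le n(\Sigma+3\eps)+o(n).
\]
Thus $\log N(A)\le n(\Sigma+5\eps)+o(n)$ w.h.p.
\end{proof}

\subsection{Lower bound}

We first construct a center for the rays while revealing little about the matrix. Put $G=A/\sqrt m$, and apply $f$ to vectors entrywise.

\begin{lemma}\label{lem.center}
Let $\eta>0$. There are a $\sigma$-field $\mathcal F$, a copy $\tilde G$ of $G$ independent of $\mathcal F$, a vector $u\in\R^n$, and a subspace $L$ of dimension bounded in $n$ that contains $u$ and $z=f(u)$, with the following properties. The objects $u,L,Gz$ are $\mathcal F$-measurable, and
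\begin{enumerate}
\item[(a)] $n^{-1}\sum_i\phi(u_i)\to\E\phi(U)$ in probability for every continuous $\phi$ of at most quadratic growth;
\item[(b)] $\|Gz\|\le\eta\sqrt m$ w.h.p.;
\item[(c)] $\|G\xi\|\le\|\tilde G\xi\|$ for all $\xi\in L^\perp$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $z^0=\sqrt{\delta t}\,\mathbf 1$ and $r^{-1}=0$, and iterate
\[
r^j=Gz^j+r^{j-1},\qquad u^{j+1}=z^j-G\transp r^j,\qquad z^{j+1}=f(u^{j+1}).
\]
The function $f$ is Lipschitz, $\E f(U)^2=\delta t$, and $\E f'(U)/\delta=1$. So this is an approximate message passing iteration with Onsager coefficient one and constant variance $t$.

For such an iteration, the state evolution theorem (\cite{BM11} and \cite[Theorem 1 and Corollary 2]{BMN20}) states the following. For each fixed $j\ge1$, the vector $u^j$ satisfies (a), and $\|r^j-r^{j-1}\|^2/m\to2t(1-c_j)$ in probability. Here
\[
c_1=\frac{\E f(U)}{\sqrt{\delta t}}\in[0,1],\qquad c_{j+1}=\Psi(c_j),\qquad\Psi(\rho)=\frac{\E[f(U)f(U')]}{\delta t},
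\]
where $U,U'$ are jointly centered normal with variance $t$ and correlation $\rho$.

The Hermite expansion of $f$ shows that $\Psi$ is a power series with nonnegative coefficients. Moreover $\Psi(1)=1$, and $\Psi'(1)=\E f'(U)^2/\delta\le C\delta<1$ by~\eqref{eq.fbounds}. Hence $c_j\to1$. Since $Gz^j=r^j-r^{j-1}$, property (b) holds for $u=u^j$ with a large fixed $j$.

Let $\mathcal F$ be generated by the products $Gz^i$ for $i\le j$ and $G\transp r^i$ for $i<j$. Let $Q$ and $P$ project onto the orthogonal complements of these $z^i$ and these $r^i$, respectively. Each vector being multiplied is determined by the earlier products. So successive Gaussian conditioning gives $PGQ=P\tilde GQ$ on an enlarged probability space, with $\tilde G$ independent of $\mathcal F$. Let $L$ be the span of these $z^i$ and $G\transp r^i$. For $\xi\in L^\perp$ we have $G\xi=PGQ\xi=P\tilde G\xi$, which proves (c).
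\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm.rate}]
Fix $\theta>0$ and a small $\eta>0$, and apply Lemma~\ref{lem.center}. Condition on $\mathcal F$. After discarding $\mathcal F$-measurable events of vanishing probability, we may assume (b) and treat the convergence in (a) as deterministic.

\medskip\noindent{\em Typical vectors.}
Let $\mu=\bigotimes_i\mu_{u_i}$. It has mean $z$, and we write $\xi=x-z$. For scalar $u$, the bounds~\eqref{eq.fbounds} and $(x-f(u))^2\le x^2+f(u)^2$ give
\begin{equation}\label{eq.b}
b(u):=\int(x-f(u))^2e^{(x-f(u))^2/4}\,\mu_u(dx)\le C\delta e^{Cu^2}.
\end{equation}
Thus $\E b(U)^2\le C\delta^2$. Since $f'\le3/\lambda$, the independent variables $\xi_i$ are uniformly subgaussian. By Chebyshev's inequality, \eqref{eq.stationary}, and~\eqref{eq.b}, there is a set $\T$ with $\mu(\T)\to1$ on which, uniformly,
\[
|\supp x|=m+o(n),\quad\|\xi\|^2=m+o(n),\quad\sum_i\xi_i^4\le Cm,\quad\|\mathrm{proj}_L\xi\|\le n^{1/4}.
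\]
As $u,z\in L$, on $\T$ we also have $\ip ux=mt+o(n)$ and $\|x\|^2=m(1+t)+o(n)$. So at each $x\in\T$, the density of $\mu$ with respect to Lebesgue measure on $\R^{\supp x}$ is
\begin{equation}\label{eq.density}
(2\pi e)^{-m/2}e^{-n\Sigma+o(n)}.
\end{equation}

\medskip\noindent{\em Overlaps.}
For $x,x'\in\T$ let $\rho=\ip\xi{\xi'}/m$. We claim that for every fixed $s\in[0,1)$,
\begin{equation}\label{eq.ld}
\mu^{\otimes2}\{(x,x')\in\T^2:|\rho|\ge s\}\le(1-s^2)^{m/2}e^{o(n)}.
\end{equation}
Suppose $s\le1/2$. Then $|s\xi_i\xi_i'|\le(\xi_i^2+\xi_i'^2)/4$, and Taylor's formula gives $\E e^{\pm s\xi_i\xi_i'}\le1+s^2b(u_i)^2$. The logarithm of this bound grows at most quadratically in $u_i$. By Chernoff's inequality and Lemma~\ref{lem.center}(a), the left side of~\eqref{eq.ld} is at most $\exp(-s^2m(1-C\delta)+o(n))$. This suffices because $-\frac12\log(1-s^2)\le\frac23s^2$.

Suppose $s>1/2$. Since $\ip x{x'}\ge0$, we have $\rho\ge-t-o(1)$, so only $\rho\ge s$ can occur. Let $I,I'$ be the supports of $x,x'$. The indices outside $I\cap I'$ contribute at most $\|z\|(\|\xi\|+\|\xi'\|)\le m/4$ to $\ip\xi{\xi'}$. H\"older's inequality and the fourth moment bound then give $|I\cap I'|\ge cm$, where we may take $c<1$.

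For fixed $x$ there are therefore at most $2^me^{nh((1-c)\delta)+o(n)}$ choices of $I'$. Also $\|x-x'\|^2\le2m(1-s)+o(n)$, so for each $I'$ the vector $x'$ lies in a set of volume at most $(4\pi e(1-s))^{m/2}e^{o(n)}$. By~\eqref{eq.density}, the left side of~\eqref{eq.ld} is at most
\[
(1-s)^{m/2}\exp\big(n\,[\,h((1-c)\delta)+\tfrac32\delta\log2-\Sigma\,]+o(n)\big).
\]
By~\eqref{eq.expansion}, the bracket is $-c\delta\log(1/\delta)+O(\delta)<0$. This proves~\eqref{eq.ld}.

\medskip\noindent{\em Second moment.}
Put $a=\eta^3$ and
\[
Y=\int_\T\exp\big(-\|\tilde G\xi\|^2/(2a)\big)\,\mu(dx).
\]
Gaussian integration gives $\E Y=(a/(1+a))^{m/2}e^{o(n)}$ and
\[
\frac{\E Y^2}{(\E Y)^2}=e^{o(n)}\int_{\T^2}\Big(1-\frac{\rho^2}{(1+a)^2}\Big)^{-m/2}d\mu^{\otimes2}.
\]
Here $|\rho|\le1+o(1)$. Splitting this range into finitely many short intervals and using~\eqref{eq.ld} shows that the ratio is $e^{o(n)}$. By the Paley--Zygmund inequality, $Y\ge\E Y/2$ with probability at least $e^{-o(n)}$. The vectors with $\|\tilde G\xi\|>\eta\sqrt m$ contribute at most $e^{-m/(2\eta)}$ to $Y$. For small $\eta$ this is negligible compared with $\E Y$.

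\medskip\noindent{\em Counting supports.}
Fix a support $I$ occurring in $\T$, and let $d_I=\log\det(\eta\,\mathrm{Id}+\tilde G_I\transp\tilde G_I/a)$. On $\T$ we may insert the factor $e^{\eta(m-\|x\|^2/2)}\ge1$. By~\eqref{eq.density} and Gaussian integration over $\R^I$, the contribution of $I$ to $Y$ is at most
\[
\exp\big(-n\Sigma-m/2-d_I/2+\eta m+o(n)\big).
\]
If $|I|=m$, the chi factorization of the determinant gives $\E\log\det(\tilde G_I\transp\tilde G_I)=-m+o(n)$. Adding a column $w$ multiplies $e^{d_I}$ by a number in $[\eta,\eta+\|w\|^2/a]$. Hence $\E d_I\ge-m\log(ea)-o(n)$ whenever $|I|=m+o(n)$.

As a function of the standard Gaussian entries of $\sqrt m\,\tilde G$, each $d_I$ is Lipschitz with a constant independent of $n$. By Gaussian concentration and a union bound, all $I$ satisfy $d_I\ge\E d_I-n^{3/4}$ except with probability at most $e^{-n}$. Each support then contributes at most $a^{m/2}e^{-n\Sigma+\eta m+o(n)}$.

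Comparing with $\E Y$, with probability at least $e^{-o(n)}$ there are at least $e^{n(\Sigma-2\eta)}$ supports of vectors $x\in\T$ with $\|\tilde G\xi\|\le\eta\sqrt m$. The norms of $G$ and $\tilde G$ are bounded except with exponentially small probability. By Lemma~\ref{lem.center}(b) and (c), each of these vectors satisfies
\[
\|Gx\|\le\|Gz\|+\|\tilde G\xi\|+o(\sqrt n)\le3\eta\|x\|.
\]
Removing the conditioning, we conclude that
\[
\Prob\big(N_{\theta,3\eta}(A)\ge e^{n(\Sigma-2\eta)}\big)\ge e^{-o(n)}.
\]

\medskip\noindent{\em Passing to exact rays.}
By Gaussian concentration, w.h.p.\ $A$ is within Frobenius distance $o(\sqrt n)$ of a matrix in this event. Hence $N_{\theta,4\eta}(A)\ge e^{n(\Sigma-2\eta)}$ w.h.p. Since $\theta$ and $\eta$ can be arbitrarily small, Lemma~\ref{lem.repair} gives $e^{n\Sigma}\lesssim N(A)$.
\end{proof}

\section{Conclusions}

For Gaussian matrices with proportional dimensions and $\delta\ne1/2$, Theorems~\ref{thm.count} and~\ref{thm.phase} identify the gap in the Hoffman duality inequality. Up to a subexponential factor, the ratio of the two constants is the number of extreme rays of the homogeneous problem that has a Slater point. Any iteration bound proportional to the larger constant is therefore exponential for typical matrices. This is a statement about the worst right-hand side, and a particular right-hand side may be much better conditioned.

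The exact rate for $\delta_0<\delta<1/2$ remains open, and we have not computed a value of $\delta_0$. Smallness of $\delta$ is used in Lemmas~\ref{lem.scalar}, \ref{lem.var}, and~\ref{lem.center} and in~\eqref{eq.ld}. We do not claim that~\eqref{eq.Sigma} remains valid up to the transition. It would also be interesting to know whether the counting duality holds up to polynomial factors, and whether it extends beyond Gaussian entries.

\begin{thebibliography}{99}\small
\bibitem{AHLL23} D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. {\em Math. Program.}, 201, 2023.
\bibitem{AW09} J.-M. Aza\"{\i}s and M.~Wschebor. {\em Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{BM11} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. {\em IEEE Trans. Inform. Theory}, 57, 2011.
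\bibitem{BMN20} R.~Berthier, A.~Montanari, and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. {\em Inf. Inference}, 9, 2020.
\bibitem{Bolt19} E.~Bolthausen. A Morita type proof of the replica-symmetric formula for SK. In {\em Statistical Mechanics of Classical and Disordered Systems}. Springer, 2019.
\bibitem{BC13} P.~B\"urgisser and F.~Cucker. {\em Condition: The Geometry of Numerical Algorithms}. Springer, 2013.
\bibitem{CPS23} W.-K. Chen, D.~Panchenko, and E.~Subag. Generalized TAP free energy. {\em Comm. Pure Appl. Math.}, 76, 2023.
\bibitem{Clar93} K.~Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. {\em Discrete Comput. Geom.}, 10, 1993.
\bibitem{CE67} T.~Cover and B.~Efron. Geometrical probability and random points on a hypersphere. {\em Ann. Math. Statist.}, 38, 1967.
\bibitem{DS19} J.~Ding and N.~Sun. Capacity lower bound for the Ising perceptron. In {\em Proc. STOC}, 2019.
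\bibitem{DT10} D.~Donoho and J.~Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. {\em Discrete Comput. Geom.}, 43, 2010.
\bibitem{Fors96} A.~Forsgren. On linear least-squares problems with diagonally dominant weight matrices. {\em SIAM J. Matrix Anal. Appl.}, 17, 1996.
\bibitem{Gord88} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.
\bibitem{Hoff52} A.~Hoffman. On approximate solutions of systems of linear inequalities. {\em J. Res. Nat. Bur. Standards}, 49, 1952.
\bibitem{KT95} D.~Klatte and G.~Thiere. Error bounds for solutions of linear equations and inequalities. {\em Z. Oper. Res.}, 41, 1995.
\bibitem{LL10} D.~Leventhal and A.~Lewis. Randomized methods for linear constraints: convergence rates and conditioning. {\em Math. Oper. Res.}, 35, 2010.
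\bibitem{MZ22} A.~Montanari and K.~Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. Preprint, 2022.
\bibitem{PVZ21} J.~Pe\~na, J.~Vera, and L.~Zuluaga. New characterizations of Hoffman constants for systems of linear constraints. {\em Math. Program.}, 187, 2021.
\bibitem{PVZ23} J.~Pe\~na, J.~Vera, and L.~Zuluaga. Duality of Hoffman constants. arXiv:2312.09858.
\bibitem{RS22} L.~Rademacher and C.~Shu. The smoothed complexity of Frank--Wolfe methods via conditioning of random matrices and polytopes. {\em Math. Stat. Learn.}, 5, 2022.
\bibitem{Suba24} E.~Subag. Free energy landscapes in spherical spin glasses. {\em Duke Math. J.}, 173, 2024.
\bibitem{TTY01} M.~Todd, L.~Tun\c{c}el, and Y.~Ye. Characterizations, bounds, and probabilistic analysis of two complexity measures for linear programming problems. {\em Math. Program.}, 90, 2001.
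\bibitem{WL14} P.-W. Wang and C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. {\em J. Mach. Learn. Res.}, 15, 2014.
\bibitem{Wend62} J.~Wendel. A problem in geometric probability. {\em Math. Scand.}, 11, 1962.
\end{thebibliography}
\end{document}
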